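\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\begin{document}
\title{A Short Stability Proof for Deep Residual Neural Network
(ResNet) Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Patil, Le, Griffis, and Dixon proved asymptotic tracking for an
adaptive controller that combines a smooth deep residual neural network
(ResNet) with a sliding-mode term. Their theorem applies when the
initial errors lie in a prescribed ball, the ResNet approximates the
drift over the operating region, and the sliding-mode gain strictly
exceeds the sum of the approximation and linearization error bounds.
Its proof relies on a nonsmooth LaSalle-Yoshizawa corollary, and through
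it on Barbalat's lemma. This paper gives a shorter proof under the same
conditions. The strict gain inequality makes the tracking error
integrable, so the weight estimates converge. The Lyapunov function
also converges, and convergence of the tracking error follows by
subtraction. No invariance principle, Barbalat-type lemma, or uniform
continuity argument is used. The proof also bounds the length of the
weight trajectory and allows the linear feedback gain to be zero.
\end{abstract}

\section{Introduction}

Neural network-based adaptive controllers learn an unknown drift during
operation, using weight updates that are chosen to cancel terms in the
derivative of a Lyapunov function. Such updates are classical for
networks with one hidden layer \cite{Lewis}, and were extended to all
layers of a fully-connected deep neural network (DNN) in
\cite{PatilDNN}. Deep residual neural networks (ResNets) with one
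shortcut connection were treated in \cite{PatilCDC}. Patil, Le,
Griffis, and Dixon \cite[Theorem 1]{Patil} then established asymptotic
tracking for any number of shortcut connections, under a gain condition
and a restriction on the initial errors.

The obstacle in proving this theorem is that the Lyapunov derivative is
only negative semi-definite. In \cite{Patil}, the derivative is computed
with the Clarke gradient and the chain rule of \cite{Shevitz}, and is
bounded by a negative multiple of the squared tracking error.
Convergence is then obtained from the nonsmooth LaSalle-Yoshizawa
corollary in \cite{Fischer}, whose proof rests on uniform continuity and
Barbalat's lemma.

Several results can shorten this last step. Tao \cite{Tao} shows
directly that a square-integrable signal with a bounded derivative tends
to zero. Farkas and Wegner \cite{Farkas} give a direct proof of
Barbalat's lemma and illustrate its use on an adaptive error system.
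Karafyllis and Chaillet \cite{Karafyllis} weaken uniform continuity to a
one-sided condition, and further variants are collected in \cite{Sun}.
Applied to the theorem in \cite{Patil}, these approaches leave two tasks
after the Lyapunov estimate. One must return to the error dynamics to
limit how fast the tracking error can vary, and one must prove or cite a
lemma that turns this limit and an integral bound into convergence.

This paper proves the theorem in \cite{Patil}, for the same gains and
initial conditions, without either task. The gain condition in
\cite{Patil} is a strict inequality, but the margin is discarded in the
analysis there. Keeping the margin shows that the tracking error is
absolutely integrable. The adaptation law multiplies this error by a
bounded matrix, so the weight estimates have a limit. The squared
tracking error is then the difference of two convergent quantities,
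namely twice the Lyapunov function and a quadratic form in the weight
error. Thus, weight convergence is proved first and tracking is deduced
from it. The limiting weights need not be the ideal weights.

The controller, the Lyapunov function, and the cancellation in its
derivative are taken from \cite{Patil}. The observation that dissipation
proportional to a norm yields a trajectory of finite length is known for
oscillators with dry friction \cite{Adly,Cabot}. Integrability of the
update is also the classical reason that parameter estimates converge
under dead-zone adaptation \cite[Ch. 8]{Ioannou}. The contribution here
is to use this observation in place of the convergence lemma.

\subsubsection*{Notation and Preliminaries}

The Euclidean norm and its induced matrix norm are written
$\Vert\cdot\Vert$. The spaces of integrable and essentially bounded
functions on $\mathbb{R}_{\geq0}$ are written $\mathcal{L}_{1}$ and
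$\mathcal{L}_{\infty}$, and ``a.a.t.'' abbreviates ``almost all time.''
The function $\mathrm{sgn}$ acts componentwise, and its Filippov
regularization is
\[
\mathrm{SGN}(e)\triangleq\{s\in[-1,1]^{n}:s_{i}e_{i}=|e_{i}|
\text{ for all }i\}.
\]
Consequently,
\begin{equation}
e^{T}s=\sum_{i=1}^{n}|e_{i}|\geq\Vert e\Vert,\quad
\forall s\in\mathrm{SGN}(e).\label{eq:sgn}
\end{equation}
The closed-loop system below has a right-hand side that is continuous
except for an additive constant multiple of $\mathrm{sgn}(e)$. Its
Filippov solutions are therefore the locally absolutely continuous
functions that satisfy the equations for a.a.t., with
$\mathrm{sgn}(e(t))$ replaced by some $s(t)\in\mathrm{SGN}(e(t))$. The
only result used beyond calculus is the basic existence and continuation
theorem \cite[\S7]{Filippov}: for such a system, a solution exists from
each initial state, each solution extends to a maximal one, and a
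bounded maximal solution is defined on all of $\mathbb{R}_{\geq0}$.

\section{System Dynamics and Control Design}

The setting is that of \cite[Sec. II]{Patil}. The plant is
\begin{equation}
\dot{x}=f(x)+u,\label{eq:plant}
\end{equation}
with state $x\in\mathbb{R}^{n}$, input $u\in\mathbb{R}^{n}$, and unknown
differentiable drift $f:\mathbb{R}^{n}\to\mathbb{R}^{n}$. The reference
$x_{d}:\mathbb{R}_{\geq0}\to\mathbb{R}^{n}$ is continuously
differentiable, with $\Vert x_{d}(t)\Vert\leq\overline{x_{d}}$ for all
$t$ and $\dot{x}_{d}\in\mathcal{L}_{\infty}$. The goal is to drive the
tracking error $e\triangleq x-x_{d}$ to zero.

\subsection{ResNet Architecture}

A ResNet with $m$ blocks is the map
$\Phi^{\theta}(x)\triangleq\eta_{m+1}$, where $\eta_{1}\triangleq x$ and
\begin{equation}
\eta_{p+1}\triangleq\eta_{p}+
\bigl(V_{p,k_{p}}^{T}\phi_{p,k_{p}}\circ\cdots\circ
V_{p,1}^{T}\phi_{p,1}\bigr)\bigl(V_{p,0}^{T}\eta_{p}\bigr)
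\label{eq:resnet}
\end{equation}
for $p\in\{1,\ldots,m\}$. Here, $\eta_{p}\in\mathbb{R}^{n}$, the
$\phi_{p,j}$ are vectors of smooth activation functions, and
$\theta\in\mathbb{R}^{N}$ lists the entries of the weight matrices
$V_{p,j}$. As a composition of smooth maps,
$(x,\theta)\mapsto\Phi^{\theta}(x)$ is smooth. Let
$\Omega\subset\mathbb{R}^{n}$ be compact.

\begin{assumption}
\label{assm:dense}Every continuous map from $\Omega$ to
$\mathbb{R}^{n}$ is a uniform limit of ResNets of the form
(\ref{eq:resnet}).
\end{assumption}

Given $\overline{\varepsilon}>0$, Assumption \ref{assm:dense} provides
an architecture and ideal weights $\theta^{*}$, fixed from now on, for
which $\varepsilon(x)\triangleq f(x)-\Phi^{\theta^{*}}(x)$ satisfies
\begin{equation}
\Vert\varepsilon(x)\Vert\leq\overline{\varepsilon},\quad
\forall x\in\Omega.\label{eq:approx}
\end{equation}

\begin{assumption}
\label{assm:bound}A constant $\overline{\theta}>0$ with
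$\Vert\theta^{*}\Vert\leq\overline{\theta}$ is known.
\end{assumption}

\subsection{Control and Adaptation Laws}

Let $\hat{\theta}$ be the weight estimate,
$\tilde{\theta}\triangleq\theta^{*}-\hat{\theta}$ its error, and
$\Phi^{\prime}\triangleq\partial\Phi^{\hat{\theta}}(x)/
\partial\hat{\theta}\in\mathbb{R}^{n\times N}$ the Jacobian of the
ResNet with respect to the weights. The adaptation law and controller of
\cite{Patil} are
\begin{align}
\dot{\hat{\theta}} & =\Gamma\Phi^{\prime T}e,\label{eq:adapt}\\
u & =\dot{x}_{d}-\Phi^{\hat{\theta}}(x)-\sigma_{e}e
-\sigma_{s}\mathrm{sgn}(e),\label{eq:u}
\end{align}
where $\Gamma\in\mathbb{R}^{N\times N}$ is symmetric positive-definite
and $\sigma_{s}>0$. The gain $\sigma_{e}$ is positive in \cite{Patil};
any $\sigma_{e}\geq0$ is allowed here.

\section{Stability Analysis}

As in \cite{Patil}, let $z\triangleq[e^{T},\tilde{\theta}^{T}]^{T}$ and
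\begin{equation}
\mathcal{V}_{L}(z)\triangleq\frac{1}{2}\Vert e\Vert^{2}
+\frac{1}{2}\tilde{\theta}^{T}\Gamma^{-1}\tilde{\theta},\label{eq:V}
\end{equation}
and take $\alpha_{1},\alpha_{2}>0$ with
$\alpha_{1}\Vert z\Vert^{2}\leq\mathcal{V}_{L}(z)\leq
\alpha_{2}\Vert z\Vert^{2}$ for all $z$. For a constant $\kappa>0$,
define
\[
\mathcal{D}\triangleq\{z:\Vert z\Vert<\kappa\},\quad
\mathcal{S}\triangleq\{z:\Vert z\Vert<
\kappa\sqrt{\alpha_{1}/\alpha_{2}}\}.
\]
The approximation domain is understood to cover the operating region,
i.e.,
\begin{equation}
x=e+x_{d}(t)\in\Omega,\quad\forall(z,t)\in
\mathcal{D}\times\mathbb{R}_{\geq0}.\label{eq:cover}
\end{equation}
This condition is implicit in \cite{Patil}, where (\ref{eq:approx}) is
applied throughout $\mathcal{D}$ and $x\in\Omega$ is inferred from
$\Vert x\Vert\leq\kappa+\overline{x_{d}}$. Section \ref{sec:examples}
shows that the theorem is false if the condition is simply omitted.

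When $z\in\mathcal{D}$, the pair $(x,\hat{\theta})$ lies in the compact
set given by $\Vert x\Vert\leq\kappa+\overline{x_{d}}$ and
$\Vert\hat{\theta}\Vert\leq\kappa+\overline{\theta}$. The functions
$\Phi^{\hat{\theta}}(x)$, $\Phi^{\prime}$, and the linearization error
\[
\Delta\triangleq\Phi^{\theta^{*}}(x)-\Phi^{\hat{\theta}}(x)
-\Phi^{\prime}\tilde{\theta}
\]
are continuous in $(x,\hat{\theta})$, and hence bounded on this set. Let
$\overline{\Delta}$ and $M$ be any constants such that
\begin{equation}
\Vert\Delta\Vert\leq\overline{\Delta},\quad
\Vert\Gamma\Phi^{\prime T}\Vert\leq M,\quad
\forall(z,t)\in\mathcal{D}\times\mathbb{R}_{\geq0}.\label{eq:bounds}
\end{equation}
The term $\Delta$ is the Taylor remainder in \cite[Eq. 20]{Patil}, so
$\overline{\Delta}$ has the same meaning as there. Substituting
(\ref{eq:u}) into (\ref{eq:plant}) shows that Filippov solutions satisfy
\begin{equation}
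\begin{aligned}
\dot{e} & =\Phi^{\prime}\tilde{\theta}+\Delta+\varepsilon(x)
-\sigma_{e}e-\sigma_{s}s,\\
\dot{\tilde{\theta}} & =-\Gamma\Phi^{\prime T}e,
\end{aligned}
\label{eq:closed}
\end{equation}
for a.a.t., with $s\in\mathrm{SGN}(e)$. Part (i) of the following
theorem is \cite[Theorem 1]{Patil}, and part (ii) is obtained on the
way to it.

\begin{thm}
\label{thm:main}Consider the system in (\ref{eq:plant}) with the
adaptation law in (\ref{eq:adapt}) and the controller in (\ref{eq:u}).
Suppose that Assumptions \ref{assm:dense} and \ref{assm:bound} and
condition (\ref{eq:cover}) hold, and that
\begin{equation}
\delta\triangleq\sigma_{s}-\overline{\varepsilon}-\overline{\Delta}>0.
\label{eq:gain}
\end{equation}
Then every maximal Filippov solution with $z(0)\in\mathcal{S}$ is
defined and stays in $\mathcal{D}$ for all $t\geq0$, and
\begin{enumerate}
\item[(i)] $z,u,\dot{\hat{\theta}}\in\mathcal{L}_{\infty}$ and
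$\lim_{t\to\infty}\Vert e(t)\Vert=0$;
\item[(ii)] $e,\dot{\hat{\theta}}\in\mathcal{L}_{1}$ and
$\lim_{t\to\infty}\hat{\theta}(t)$ exists.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $[0,T)$ be the largest interval on which the solution is defined and
stays in $\mathcal{D}$. Since $\mathcal{V}_{L}$ is a polynomial,
$t\mapsto\mathcal{V}_{L}(z(t))$ is locally absolutely continuous and the
product rule applies. Along (\ref{eq:closed}), the terms
$e^{T}\Phi^{\prime}\tilde{\theta}$ and
$-\tilde{\theta}^{T}\Phi^{\prime T}e$ cancel. Hence, by (\ref{eq:sgn}),
(\ref{eq:approx}), (\ref{eq:cover}), and (\ref{eq:bounds}),
\begin{equation}
\dot{\mathcal{V}}_{L}=e^{T}\bigl(\Delta+\varepsilon(x)-\sigma_{e}e
-\sigma_{s}s\bigr)\leq-\delta\Vert e\Vert\label{eq:Vdot}
\end{equation}
for a.a.t.\ in $[0,T)$. Integrating and using $z(0)\in\mathcal{S}$
yields, for $t<T$,
\begin{equation}
\alpha_{1}\Vert z(t)\Vert^{2}+\delta\int_{0}^{t}\Vert e\Vert\,d\tau
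\leq\mathcal{V}_{L}(z(0))<\alpha_{1}\kappa^{2}.\label{eq:energy}
\end{equation}
Thus $z$ stays in a closed ball inside $\mathcal{D}$, so it can neither
reach the boundary of $\mathcal{D}$ nor cease to exist. Therefore,
$T=\infty$, $z\in\mathcal{L}_{\infty}$, and $e\in\mathcal{L}_{1}$. All
four terms in (\ref{eq:u}) are bounded while $z\in\mathcal{D}$, so
$u\in\mathcal{L}_{\infty}$.

By (\ref{eq:adapt}) and (\ref{eq:bounds}),
$\Vert\dot{\hat{\theta}}\Vert\leq M\Vert e\Vert$. Hence
$\dot{\hat{\theta}}\in\mathcal{L}_{\infty}\cap\mathcal{L}_{1}$, and so
$\hat{\theta}(t)$ and $\tilde{\theta}(t)$ converge. The function
$\mathcal{V}_{L}(z(t))$ is nonincreasing and nonnegative, so it also
converges. It follows that
\begin{equation}
\Vert e\Vert^{2}=2\mathcal{V}_{L}(z)
-\tilde{\theta}^{T}\Gamma^{-1}\tilde{\theta}\label{eq:subtract}
\end{equation}
converges, and its limit is zero because $e\in\mathcal{L}_{1}$.
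\end{IEEEproof}

\begin{rem}
The convergence step needs no estimate of its own. The inequality
$\Vert\dot{\hat{\theta}}\Vert\leq M\Vert e\Vert$ is the one that
already gives $\dot{\hat{\theta}}\in\mathcal{L}_{\infty}$, and
(\ref{eq:subtract}) is the definition of $\mathcal{V}_{L}$. In
particular, no uniform bound on $\dot{e}$ is involved. For instance, if
$\sigma_{e}$ is replaced by a continuous, nonnegative, and possibly
unbounded function of time, the same proof gives every conclusion other
than $u\in\mathcal{L}_{\infty}$.
\end{rem}

\begin{rem}
Letting $t\to\infty$ in (\ref{eq:energy}) bounds the accumulated
tracking error and the length of the weight trajectory, without any
excitation condition:
\begin{align*}
\int_{0}^{\infty}\Vert e\Vert\,dt
& \leq\frac{\mathcal{V}_{L}(z(0))}{\delta},\\
\int_{0}^{\infty}\Vert\dot{\hat{\theta}}\Vert\,dt
& \leq\frac{M\mathcal{V}_{L}(z(0))}{\delta}.
\end{align*}
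These bounds and the proof rely on the strictness of (\ref{eq:gain}),
which is the gain condition in \cite[Eq. 24]{Patil}. The borderline case
$\delta=0$ lies outside the theorem. In that case, a Barbalat-type
argument still gives tracking when $\sigma_{e}>0$, whereas the argument
above does not apply.
\end{rem}

\begin{rem}
\label{rem:general}Assumption \ref{assm:dense} enters only through
(\ref{eq:approx}), and the architecture enters only through the
continuity of $\Phi^{\theta}(x)$ and
$\partial\Phi^{\theta}(x)/\partial\theta$ in $(x,\theta)$. With the
other hypotheses unchanged, Theorem \ref{thm:main} therefore holds for
any approximator with these properties, such as a smooth
fully-connected DNN that satisfies (\ref{eq:approx}).
\end{rem}

\section{Examples\label{sec:examples}}

Two closed-form examples show the limits of Theorem \ref{thm:main};
neither is used in its proof. In both, $n=1$, $x_{d}\equiv0$,
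$\Gamma=I_{2}$, and the ResNet is $\Phi^{\theta}(x)=x+v\phi(wx)$ with
$\theta=[w,v]^{T}$.

The first example shows that the tracking error need not vanish in
finite time, and that the weights need not converge to ideal weights.
Let $\phi\equiv1$, $f(x)=x+v^{*}$, $\theta^{*}=[0,v^{*}]^{T}$, and
$\sigma_{e}=2$. Then $\varepsilon$ and $\Delta$ vanish identically. By
Remark \ref{rem:general}, the theorem applies for all $\sigma_{s}>0$ and
$\kappa>0$, with $\Omega=[-\kappa,\kappa]$ and
$\overline{\varepsilon}=\overline{\Delta}=\sigma_{s}/3$. The error
$\tilde{w}$ is constant, and (\ref{eq:closed}) reduces to
\[
\dot{e}=\tilde{v}-2e-\sigma_{s}s,\qquad\dot{\tilde{v}}=-e,
\]
which is a dry friction oscillator of the type studied in \cite{Cabot}.
For each $a>0$, it has the solution
\[
e(t)=a\exp(-t),\qquad\tilde{v}(t)=\sigma_{s}+a\exp(-t),
\]
which starts in $\mathcal{S}$ if $\kappa$ is large enough. Along this
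solution, $e(t)>0$ for all $t$, and $\tilde{v}(t)\to\sigma_{s}\neq0$.

The second example shows that (\ref{eq:cover}) cannot be omitted. Let
$\phi=\tanh$ and $\Omega=\{1\}$. Assumption \ref{assm:dense} holds
because $\Phi^{\theta}(1)$ takes every real value. For
$f(x)=x+c(1-x)$, the choice $\theta^{*}=0$ satisfies (\ref{eq:approx})
and Assumption \ref{assm:bound}. Since $\Delta$ does not depend on $c$,
one can first select $\sigma_{s}$ to satisfy (\ref{eq:gain}) and then
select $c>\sigma_{s}$. The Jacobian $\Phi^{\prime}$ vanishes at
$\hat{\theta}=0$, so a solution with $z(0)=0$ is given by
$\hat{\theta}\equiv0$ and
\[
e(t)=\frac{c-\sigma_{s}}{c+\sigma_{e}}
\bigl(1-\exp(-(c+\sigma_{e})t)\bigr),
\]
which has a positive limit.

\section{Conclusion and Future Work}

The ResNet tracking theorem of \cite{Patil} follows, under its original
conditions, from one integrated Lyapunov inequality. The gain margin
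makes the tracking error integrable, the adaptation law then makes the
weights converge, and subtracting the weight term from the Lyapunov
function gives convergence of the tracking error. Future work can
examine whether this order of reasoning also shortens the analysis of
controllers with nonsmooth activation functions, such as those in
\cite{PatilDNN}, or with composite adaptation laws, where the weight
update is no longer bounded by a multiple of the tracking error.

\end{document}
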